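# Certifying Transfer under Posterior Drift: Near-Minimax Confidence Bounds for the Excess Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the posterior drift model of Cai and Wei, a classifier can exploit a source sample of unknown quality at only a logarithmic cost. We ask whether it can also report how accurate it is. We assume the strong density condition, a known Hölder ball of order $\beta\le1$, and a margin exponent $\alpha<d/\beta$, with ties counted toward the margin. When the constants of the model are not too restrictive, we determine, up to logarithmic factors and for all sample sizes, the minimax size of an upper confidence bound on the target excess risk that is valid for every relative signal exponent.

This size can be polynomially larger than the minimax excess risk, and the two sample sizes can enter it as a product. We characterize when the two rates agree. One procedure attains the rate without knowing the margin exponent or the relative signal exponent.

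## 1. Introduction

The main reason to use crowdsourced or corrupted labels is to save on expert labels. To stop collecting expert labels, however, one needs evidence that the fitted classifier is already nearly optimal. A hold-out sample estimates its error but not the Bayes error. A theoretical rate does not settle the matter either, since it depends on the unknown quality of the source.

Cai and Wei (2021) formalized transfer under posterior drift. One observes $n_P$ labeled points from a source $P$ and $n_Q$ from a target $Q$. The regression functions $\eta_P$ and $\eta_Q$ lie on the same side of $1/2$, and $|\eta_P-\frac12|\gtrsim|\eta_Q-\frac12|^\gamma$. If $\eta_Q$ is $\beta$-Hölder on $[0,1]^d$ with margin exponent $\alpha$, the minimax excess risk is of order
$$
\Big(n_P^{\frac{2\beta+d}{2\gamma\beta+d}}+n_Q\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}}. \tag{1}
$$
They attain (1) adaptively up to a logarithm, and they name confidence sets as a direction for further work.

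Later papers treat smooth sources (Liu, Li and Shang, 2020), sources with a different Bayes rule (Reeve, Cannings and Samworth, 2021; Fan, Gao and Klusowski, 2025), privacy (Auddy, Cai and Chakraborty, 2024) and reweighting (Chen and Feng, 2026). They concern the risk that a classifier attains. Meng and Li (2026) study honest intervals for a coordinate of a target parameter with heterogeneous sources. We know of no rate for honest bounds on the excess risk under posterior drift.

In this paper we find how much of the gain in (1) can be certified. A *certificate* is a classifier together with a 95% upper confidence bound on its excess risk. Coverage must hold whatever $\gamma$ is, and the bound should be small when the source happens to be good. We take $\beta\le1$ and the constants of the target model as known, assume $\alpha\beta<d$, and determine the optimal size up to logarithms. Two cases illustrate the answer. In both, $\beta=\gamma=1$ and $1\le n_Q\le n_P$, and the rate (1) is $n_P^{-1/2}$.

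- **$d=2$ and $\alpha=1$.** Whether or not $\alpha$ is known, the best certificate has size
$$
\begin{cases}
n_P^{-3/7}, & n_Q\le n_P^{4/7},\\
n_P^{-5/17}\,n_Q^{-4/17}, & n_P^{4/7}\le n_Q\le n_P^{7/8},\\
n_P^{-1/2}, & n_Q\ge n_P^{7/8}.
\end{cases}
$$
Target samples far too small to affect (1) thus determine what can be certified.

- **$d=4$ and $\alpha=2$.** If $\alpha$ is known, $n_P^{-1/2}$ can be certified. If nothing is known about $\alpha$, the best size is $(n_Pn_Q)^{-1/4}$. The effective sample size falls from $n_P+n_Q$ to $\sqrt{n_Pn_Q}$.

The upper bound rests on one observation. To certify a label on a cube, it suffices to reject *one* of the two hypotheses $\eta_P\le\frac12$ and $\eta_P\ge\frac12$ there. Testing a prescribed one-sided hypothesis is nearly as hard as estimation (Juditsky and Nemirovski, 2002). Rejecting at least one of the two turns out to be as easy as signal detection.

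Several of our tools are borrowed. The link between honest inference and testing comes from the theory of confidence balls (Li, 1989; Cai and Low, 2006; Robins and van der Vaart, 2006; for binary regression, Mukherjee and Sen, 2018). Quadratic tests and random-sign priors are due to Ingster (1993). Moment matching follows Lepski, Nemirovski and Spokoiny (1999), and priors with an atom at zero follow Wu and Yang (2019). Classifying by the smallest informative neighborhood is the principle of Cai and Wei's adaptive rule.

Section 2 formulates the problem and Section 3 gives the rate. Section 4 constructs the certificate. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2. Problem Formulation

### 2.1. Notation and definitions

We code labels as $Z=2Y-1$ and write $g_P=2\eta_P-1$ and $g_Q=2\eta_Q-1$. This rescales only the constants of the model. A classifier $f$ takes values $\pm1$, and its excess risk is
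$$
\mathcal E_Q(f)=\int|g_Q|\,\mathbb I\{fg_Q<0\}\,dQ_X .
$$
The two samples are independent and i.i.d. Either may be empty, in which case its size is read as $1$ in rate formulas. Put $n=n_P+n_Q+3$, $L=\log n$ and $D=d/\beta$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the sample sizes. For a cube $B$, $kB$ is the concentric cube with $k$ times its side.

### 2.2. Certificates under posterior drift

We use the following conditions, with $0<\beta\le1$, $\gamma>0$ and $C_\alpha\ge1$.

- **Strong density.** $P_X$ and $Q_X$ have a common support $\Omega\subset[0,1]^d$, on which their densities lie in $(\mu_-,\mu_+)$. Every ball centered in $\Omega$ with radius at most $r_\mu$ has at least a fraction $c_\mu$ of its volume in $\Omega$.
- **Smoothness.** $|g_Q(x)-g_Q(x')|\le C_\beta\|x-x'\|^\beta$ for $x,x'\in\Omega$.
- **Margin.** $Q_X(|g_Q|<t)\le C_\alpha t^\alpha$ for all $t>0$.
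- **Agreement.** $g_Pg_Q\ge0$ on $\Omega$.
- **Relative signal.** $|g_P|\ge C_\gamma|g_Q|^\gamma$ on $\Omega$.

Let $\Pi(\alpha,\beta,\gamma)$ be the set of pairs $(P,Q)$ satisfying all five. The margin condition counts points with $g_Q=0$, as in Definition 3 of the arXiv version of Cai and Wei (2021). The support and the densities are unknown.

Fix $\alpha_0\in[0,\alpha]$, the margin exponent that the user is prepared to assume. Let $\mathcal H(\alpha_0,\beta)$ be the set of pairs satisfying the first four conditions with $\alpha_0$ in place of $\alpha$. It contains $\Pi(\alpha,\beta,\gamma)$ for every $\gamma$. The choice $\alpha_0=0$ assumes nothing about the margin.

**Definition 1 (Honest Certificate).** A pair $(\hat f,\hat U)$ computed from the data, with $\hat U\ge0$, is *honest* if
$$
\mathbb P\big(\mathcal E_Q(\hat f)\le\hat U\big)\ge0.95\quad\text{for all }(P,Q)\in\mathcal H(\alpha_0,\beta).
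$$
The minimax size of a certificate is
$$
V=\inf_{(\hat f,\hat U)\ \mathrm{honest}}\ \sup_{(P,Q)\in\Pi(\alpha,\beta,\gamma)}\mathbb E\,\hat U .
$$

The infimum includes the classifier, so lower bounds on $V$ apply to every learning method.

## 3. Minimax Rate of Certification

Let
$$
\delta_P=n_P^{-1/(2\gamma+D)},\qquad \delta_Q=n_Q^{-1/(2+D)},\qquad\delta=\delta_P\wedge\delta_Q .
$$
The rate (1) is of order $\delta^{1+\alpha}$. Define
$$
\Phi=\begin{cases}\delta_Q^{1+\alpha},&\delta_Q\le\delta_P,\\ \max\{\delta_P^{1+\alpha},\Phi_1,\Phi_2\},&\delta_Q>\delta_P.\end{cases}\tag{2}
$$
Here $\Phi_1=0$ if $\alpha\le2\gamma/D$, and otherwise
$$
\Phi_1=n_P^{-1/D}\,\tau^{\alpha-2\gamma/D},\qquad \tau=\delta_Q\wedge n_P^{-\alpha_0/(\alpha D+2\gamma\alpha_0)} .
$$
Similarly $\Phi_2=0$ if $\alpha\ge1+4\gamma/D$. Otherwise, with $\Delta=(4+D)(4\gamma+D)-\alpha D$,
$$
\Phi_2=\min\Big\{n_P^{-\frac{2\alpha(1+1/D)}{4\gamma+D+\alpha}},\ \ n_P^{-\frac{2\alpha(3+D)}{\Delta}}\,n_Q^{-\frac{2(4\gamma+D-\alpha D)}{\Delta}}\Big\}.
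$$

**Theorem 3.1 (Upper Bound).** *Let $0\le\alpha_0\le\alpha<d/\beta$. There is a constant $C$ such that, for all $n_P$ and $n_Q$,*
$$
V\le C(\log n)^{2+\alpha}\,\Phi .
$$

**Theorem 3.2 (Lower Bound).** *Let $0\le\alpha_0\le\alpha<d/\beta$. Suppose that $\mu_-<4^d<\mu_+$ and $r_\mu\le1$, that $c_\mu$ is small enough in terms of $d$, and that $C_\alpha$ is large enough in terms of $d,\beta,\gamma,C_\beta,C_\gamma$. There are constants $c,C>0$ such that, for all $n_P$ and $n_Q$,*
$$
V\ge c(\log n)^{-C}\,\Phi .
$$
*This remains true if coverage is required only on $\bigcup_{\gamma'<\infty}\Pi(\alpha_0,\beta,\gamma')$.*

Under these conditions $\Phi$ is the minimax rate up to logarithms. We comment on the case $\delta_P<\delta_Q$, in which the source is useful.

- **When certification is free.** We have $\Phi=\delta_P^{1+\alpha}$ exactly when both of the following hold:
$$
\alpha\le2\gamma/D\ \text{ or }\ \alpha_0=\alpha;\qquad\qquad \alpha\ge1+4\gamma/D\ \text{ or }\ n_Q\ge\delta_P^{-2-(D+\alpha)/2}.
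$$
The last sample size is polynomially smaller than the $\delta_P^{-2-D}$ target labels needed to match the source in learning.

- **The two thresholds.** The inequality $\alpha>2\gamma/D$ says that $\delta_P^{1+\alpha}$ is smaller than $n_P^{-\beta/d}$. The inequality $\alpha\ge1+4\gamma/D$ says that it is at most $n_P^{-2\beta/d}$. In the latter case a known margin exponent allows certification of (1) with no target labels.

- **The source of $\Phi_1$.** Errors of size $s$ can hide in a region of mass $t^\alpha$ where $|g_Q|$ appears to be of order $t\ge s$. They occupy cubes too small for the source to resolve, and the target sample cannot verify the apparent margin.

- **The source of $\Phi_2$.** Here $s\ge t$. On a cube of side $s^{1/\beta}$, a good source with a weak, oscillating target resembles an uninformative source with a strong target. Telling them apart requires target labels, but it is only a detection problem.

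## 4. Data-driven Certified Classifier

For a cube $A$ and a family $\mathcal A$ of cubes, let
$$
\theta_P(A)=\int_Ag_P\,dP_X,\qquad T_P(\mathcal A)=\sum_{A\in\mathcal A}\theta_P(A)^2 .
$$
Split the source sample into $J=2\lceil c_1L\rceil+1$ equal blocks, discarding the remainder. In each block, estimate $\theta_P(A)$ by the mean of $Z\,\mathbb I\{X\in A\}$. Estimate $T_P(\mathcal A)$ by the U-statistic with kernel $ZZ'\sum_{A\in\mathcal A}\mathbb I\{X,X'\in A\}$. Let $\hat\theta_P$ and $\hat T_P$ be the medians over blocks, or zero if the blocks have fewer than two points.

Define $\theta_Q$ and $T_Q$ likewise. Compute $\hat\theta_Q$ from the first half of the target sample and $\hat T_Q$ from the second half. For $S\in\{P,Q\}$ put
$$
N_S=1\vee(n_S/L),\qquad \sigma_S(h)=C_0\sqrt{h^d/N_S},\qquad \kappa=C_\beta(5\sqrt d)^\beta .
$$

Let $r_0$ be the smallest power of two that is at least $1\wedge(c_2L/n)^{1/d}$. Let $r_Q$ be the smallest that is at least $r_0\vee N_Q^{-1/(2\beta+d)}$. Below, $B$ is a dyadic subcube of $[0,1]^d$ with side $r\ge r_0$, and $\mathcal A(B,h)$ is the partition of $5B$ into dyadic cubes of side $h\in[n^{-3},r]$.

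**Step 1 (source).** Let $z_B$ be the entry of largest absolute value among $\hat\theta_P(5B)/\sigma_P(r)$ and all $\hat\theta_P(A)/\sigma_P(h)$, where $h$ varies and $A\in\mathcal A(B,h)$. Call $B$ *resolved* if $|z_B|>1$, or if for some $h$
$$
\hat T_P(\mathcal A(B,h))>8\,\sigma_P(h)^2\,|\mathcal A(B,h)|^{1/2}. \tag{3}
$$
Its label is $y_B=\operatorname{sign}z_B$, with $\operatorname{sign}0=1$.

**Step 2 (target).** Call a cube $B$ of side $r_Q$ *safe* if
$$
|\hat\theta_Q(5B)|>\sigma_Q(r_Q)+\kappa r_Q^\beta\,\mu_+(5r_Q)^d .
$$

**Step 3 (classifier).** On a safe cube $B$, set $\hat f=\operatorname{sign}\hat\theta_Q(5B)$. At any other point, use the label of the smallest resolved cube containing it, or $+1$ if there is none.

**Step 4 (bound).** Call $B$ *active* if $r=1$, or if $3B$ contains a covariate from the source or from the first half of the target. Let $v_*$ be the total volume of the active cubes of side $r_Q$ that are not safe.

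For dyadic $r\in[r_0,r_Q]$, let $\mathcal U_r$ consist of the active, unresolved cubes of side $r$ that lie in no safe cube. Write $3\mathcal U_r=\{3B:B\in\mathcal U_r\}$ and set
$$
v_r=r^d|\mathcal U_r|,\qquad e_r=r^{-2\beta-d}\Big(\hat T_Q(3\mathcal U_r)_++\sigma_Q(r)^2|\mathcal U_r|^{1/2}\Big).
$$
The bound is
$$
\hat U=1\wedge C_1\Big[r_0^\beta\,(r_0^{\beta\alpha_0}\wedge v_*)+\sum_{r_0\le r\le r_Q}r^\beta\,(r^{\beta\alpha_0}\wedge v_r\wedge e_r)\Big].\tag{4}
$$

The constants $c_1,c_2,C_0,C_1$ are taken large enough in terms of the parameters of $\mathcal H(\alpha_0,\beta)$. The procedure does not use $\alpha$, $\gamma$ or $C_\gamma$.

**Theorem 4.1.** *For every pair in $\mathcal H(\alpha_0,\beta)$, we have $\mathcal E_Q(\hat f)\le\hat U$ with probability at least $1-n^{-3}$. For every $\alpha\in[\alpha_0,d/\beta)$ and $\gamma>0$, uniformly over $\Pi(\alpha,\beta,\gamma)$,*
$$
\mathbb E\,\hat U\lesssim L^{2+\alpha}\Phi,\qquad \mathbb E\,\mathcal E_Q(\hat f)\lesssim\Big(\big(n_P/L\big)^{\frac{2\beta+d}{2\gamma\beta+d}}+n_Q/L\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}} .
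$$

Since $n\ge3$, this implies Theorem 3.1. The second inequality matches the adaptive risk bound of Cai and Wei, so for known $\beta$ nothing is lost in accuracy relative to that bound.

## 5. Discussion

Adaptation to source quality is nearly free for prediction. The results above show that it can have a polynomial price for honest statements about that prediction, and they identify the price.

We have not determined the logarithmic factors, and we do not adapt to $\beta$. If coverage is required only for a bounded range of $\gamma$, a polynomial gap can persist (Remark 1), but we do not know the exact rate. Finally, if ties are excluded from the margin condition, Theorem 3.2 still applies because the classes grow. Our bound on the size of $\hat U$ does use that ties are counted.

## 6. Proofs

### 6.1. A variational form of the rate

Define two sets of pairs $(s,t)\in(0,1]^2$:
$$
\begin{aligned}
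\mathcal F_1&=\{s\le t\le\delta_Q,\quad n_Pt^{2\gamma}s^D\le1,\quad t^\alpha\le s^{\alpha_0}\},\\
\mathcal F_2&=\{t\le s,\quad n_P^2t^{4\gamma+D}s^D\le1,\quad n_Q^2s^{4+D}t^\alpha\le1,\quad s^D\le t^\alpha\}.
\end{aligned}
$$
Let $t_P(s)$ be the solution $t>0$ of
$$
n_P^2\,t^{4\gamma}(s\wedge t)^Ds^D=1 .
$$
It decreases in $s$, and $t_P(\delta_P)=\delta_P$. Also put
$$
v(s)=(n_P^2s^D)^{-\alpha/(4\gamma+D)},\qquad w(s)=n_Q^{-2}s^{-4-D}.
$$
Then $v(s)=t_P(s)^\alpha$ for $s\ge\delta_P$, and $v/w$ is increasing.

**Lemma 6.1.** *We have $\Phi=\max\{st^\alpha:(s,t)\in\mathcal F_1\cup\mathcal F_2\}$, and some maximizer has $s,t\ge n^{-2}$.*

*Proof.* The pair $(\delta,\delta)$ lies in $\mathcal F_1$. On both sets $s,t\le\delta_Q$; for $\mathcal F_2$, combine the last two constraints. This settles the case $\delta_Q\le\delta_P$. Now let $\delta_P<\delta_Q$. Pairs with $s\vee t\le\delta_P$ give at most $\delta_P^{1+\alpha}$.

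In $\mathcal F_1$ with $t\ge\delta_P$, the best choice is $s=(n_Pt^{2\gamma})^{-1/D}$, which gives $n_P^{-1/D}t^{\alpha-2\gamma/D}$. If $\alpha\le2\gamma/D$, this is largest at $t=\delta_P$. Otherwise it increases in $t$, the pair is feasible exactly for $t\le\tau$, and we obtain $\Phi_1$.

In $\mathcal F_2$ with $s\ge\delta_P$, we have $st^\alpha\le s\,(v(s)\wedge w(s))$ and $s\le s_a$, where $s_a^D=v(s_a)$. If $\alpha\ge1+4\gamma/D$, then $sv(s)$ is nonincreasing, so it is at most $\delta_P^{1+\alpha}$.

Otherwise $sv(s)$ increases and $sw(s)$ decreases. Let $s_b$ solve $v=w$, and put $s_*=s_a\wedge s_b$. Then $st^\alpha\le s_*v(s_*)$, and solving for $s_a$ and $s_b$ gives $s_*v(s_*)=\Phi_2$. If $s_*\ge\delta_P$, this value is attained at $(s_*,t_P(s_*))\in\mathcal F_2$. If not, it is below $\delta_P^{1+\alpha}$.

Since $D\ge1$, all the maximizers listed have coordinates at least $n^{-2}$. ∎

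### 6.2. Proof of Theorem 4.1

If $(s,t)$ is feasible for the sizes $(N_P,N_Q)$, then $(s/L,t/L)$ is feasible for $(n_P,n_Q)$. Hence
$$
\Phi(N_P,N_Q)\le L^{1+\alpha}\,\Phi(n_P,n_Q).\tag{5}
$$
**In this subsection, $\delta_P,\delta_Q,\delta,t_P,v,w,\mathcal F_1,\mathcal F_2$ and $\Phi$ are computed from $(N_P,N_Q)$.** With this convention,
$$
r_Q^\beta\asymp\delta_Q,\qquad r_0^\beta\lesssim\delta,\qquad N_Pr_0^d\lesssim1,\qquad \Phi\ge\delta^{1+\alpha}\ge n^{-2}.
$$
By strong density, if $B$ meets $\Omega$, then $3B$ has mass $\asymp r^d$ under both marginals. If $3B$ meets $\Omega$, the same holds for $5B$.

We need two lemmas.

**Lemma 6.2 (Deviation Bound).** *Let $\mathcal A$ consist of the dilates, by a common factor $1$, $3$ or $5$, of distinct dyadic cubes of side $h\le1$ in $[-2,3]^d$. Let $A\in\mathcal A$. For either sample, each of the inequalities*
$$
|\hat\theta(A)-\theta(A)|\le\sigma(h),\qquad|\hat T(\mathcal A)-T(\mathcal A)|\le\tfrac12T(\mathcal A)+\sigma(h)^2|\mathcal A|^{1/2}
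$$
*holds with probability at least $1-e^{-J/8}$.*

*Proof.* Write $N$ for $N_P$ or $N_Q$. If the blocks have fewer than two points, then $N\lesssim1$. The claims then follow from $|\theta(A)|\lesssim h^d$, $T\lesssim|\mathcal A|h^{2d}$ and $|\mathcal A|h^d\lesssim1$.

Otherwise the block size is $\gtrsim N$, and a block mean has variance $\lesssim h^d/N$. Each point lies in at most $5^d$ members of $\mathcal A$. So the kernel has second moment $\lesssim|\mathcal A|h^{2d}$, and its conditional mean $Z\sum_A\theta(A)\mathbb I\{X\in A\}$ has second moment $\lesssim h^dT$. The U-statistic therefore has variance
$$
\lesssim h^dT/N+|\mathcal A|h^{2d}/N^2 .
$$
For large $C_0$, each stated bound is at least two standard deviations. A block violates it with probability at most $1/4$, and Hoeffding's inequality gives the claim for the median. ∎

Only polynomially many estimates are used, and $\mathcal U_r$ is independent of the data used by $\hat T_Q$. Also, a cube meeting $\Omega$ is inactive with probability at most $e^{-cc_2L}$. So for large $c_1,c_2$ there is an event of probability at least $1-n^{-3}$ on which all estimates used satisfy Lemma 6.2 and all cubes meeting $\Omega$ are active. We work on this event. Note that if $B$ is active, then $3B$ meets $\Omega$.

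**Lemma 6.3 (Resolved Cubes).** *Let $B$ have side $r$, and put $s=r^\beta$.*

*(a) Under $\mathcal H(\alpha_0,\beta)$, if $B$ is resolved, then $y_B\,g_Q\ge-\kappa s$ on $5B\cap\Omega$.*

*(b) Under $\Pi(\alpha,\beta,\gamma)$, if $B$ is active and unresolved, then $|g_Q|<Ct_P(s)$ on at least half of the $P_X$-mass of $5B$.*

*(c) Under $\Pi(\alpha,\beta,\gamma)$, if $B$ is unresolved and $s\ge\delta_P$, then $|g_Q|\le C\delta_P$ on $3B\cap\Omega$.*

*Proof.* (a) By agreement and smoothness, it suffices to find $x\in5B\cap\Omega$ with $y_B\,g_P(x)>0$. If $|z_B|>1$, the cube $A$ defining $z_B$ has $y_B\theta_P(A)>0$, so such a point exists.

Suppose that $|z_B|\le1$ and that (3) holds for $\mathcal A=\mathcal A(B,h)$. If $g_P\ge0$ throughout $5B\cap\Omega$, or $g_P\le0$ throughout, then
$$
T_P(\mathcal A)\le\max_{A\in\mathcal A}|\theta_P(A)|\cdot|\theta_P(5B)|\le4\sigma_P(h)\sigma_P(r)\le4\sigma_P(h)^2|\mathcal A|^{1/2}.
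$$
Lemma 6.2 would give $\hat T_P(\mathcal A)\le7\sigma_P(h)^2|\mathcal A|^{1/2}$, contradicting (3). So $g_P$ takes both strict signs on $5B\cap\Omega$.

(b) Put $t=Ct_P(s)$, and suppose that $|g_Q|\ge t$ on more than half of the mass. Let $h\le r$ be the largest power of two with $\kappa h^\beta\le t/2$. Then $h^\beta\asymp s\wedge t$. Since $t_P(s)\ge n^{-2/D}$, we have $h\ge n^{-3}$ for large $C$.

If $A\in\mathcal A=\mathcal A(B,h)$ contains a point of $\Omega$ with $|g_Q|\ge t$, then $g_Q$ has constant sign and $|g_Q|\ge t/2$ on $A\cap\Omega$. Thus $|\theta_P(A)|\gtrsim t^\gamma P_X(A)$. By Cauchy–Schwarz,
$$
T_P(\mathcal A)\gtrsim(t^\gamma r^d)^2/|\mathcal A|\asymp t^{2\gamma}(rh)^d .
$$
Consequently
$$
\frac{T_P(\mathcal A)}{\sigma_P(h)^2|\mathcal A|^{1/2}}\gtrsim N_P\,t^{2\gamma}\big(s(s\wedge t)\big)^{D/2}\ge C^{2\gamma}.
$$
For large $C$ the left side exceeds $18$. Then (3) holds, a contradiction.

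(c) Suppose that $|g_Q(x)|>C\delta_P$ for some $x\in3B\cap\Omega$. Let $h$ be the largest power of two with $h^\beta\le\delta_P$, so that $n^{-3}\le h\le r$. The ball of radius $h$ about $x$ lies in $5B$, so it meets some $A\in\mathcal A(B,h)$ with $P_X(A)\gtrsim h^d$. For large $C$, smoothness gives
$$
|\theta_P(A)|\gtrsim(C\delta_P)^\gamma h^d\asymp C^\gamma\sigma_P(h).
$$
Hence $|z_B|>1$, a contradiction. ∎

**Coverage.** If $B$ is safe, then $\hat\theta_Q(5B)$ has the sign of $\theta_Q(5B)$, and $|\theta_Q(5B)|>\kappa r_Q^\beta Q_X(5B)$. By smoothness, $\hat f$ makes no error on $B\cap\Omega$. If $B$ is active, has side $r_Q$ and is not safe, then $|\theta_Q(5B)|\lesssim r_Q^{\beta+d}$. Hence
$$
|g_Q|\lesssim r_Q^\beta\quad\text{on }5B\cap\Omega.\tag{6}
$$
Every misclassified point of $\Omega$ lies in a cube of this second kind. The misclassified points with $|g_Q|\le2\kappa r_0^\beta$ therefore contribute $\lesssim r_0^\beta(r_0^{\beta\alpha_0}\wedge v_*)$ to the excess risk.

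Assign every other misclassified $x$ to the largest dyadic $r\le r_Q$ with $|g_Q(x)|>2\kappa r^\beta$. Let $E_r$ be the set of points assigned to $r$. By maximality of $r$, or by (6) when $r=r_Q$, we have $|g_Q|\lesssim r^\beta$ on $E_r$. Thus $Q_X(E_r)\lesssim r^{\beta\alpha_0}$.

Let $B$ be a cube of side $r$ containing a point $x\in E_r$. If $B$ were resolved, Lemma 6.3(a), applied to the smallest resolved cube containing $x$, would give $\hat f(x)g_Q(x)\ge-\kappa r^\beta$. This is false, so $B\in\mathcal U_r$. Thus $Q_X(E_r)\lesssim v_r$.

For each such $B$, smoothness also gives $|\theta_Q(3B)|\gtrsim r^{\beta+d}$. Therefore
$$
Q_X(E_r)\lesssim r^{-2\beta-d}\,T_Q(3\mathcal U_r)\le2e_r .
$$
Summing over $r$ yields $\mathcal E_Q(\hat f)\le\hat U$ for large $C_1$. This argument used only the parameters of $\mathcal H(\alpha_0,\beta)$.

**Size.** Now let $(P,Q)\in\Pi(\alpha,\beta,\gamma)$. The ancestor of side $r_Q$ of any $B\in\mathcal U_r$ is active and not safe. The cubes $5B$ have bounded overlap and mass $\asymp r^d$. So (6), Lemma 6.3(b) and the margin condition give
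$$
v_r\lesssim\big(t_P(r^\beta)\wedge\delta_Q\big)^\alpha,\qquad v_*\lesssim\delta_Q^\alpha\lesssim\big(t_P(r_0^\beta)\wedge\delta_Q\big)^\alpha.\tag{7}
$$
The last step uses $t_P(r_0^\beta)\gtrsim1$, which follows from $N_Pr_0^d\lesssim1$. We show that each of the $O(L)$ terms in (4) is $\lesssim\Phi$. Write $s=r^\beta$.

*The first term, and the terms with $s\le\delta_P$.* Here $s\lesssim\delta$. With $t=t_P(s)\wedge\delta_Q$, the term is $\lesssim s(s^{\alpha_0}\wedge t^\alpha)$. If $s>\delta$, then $t\le\delta$ and the term is $\lesssim\delta^{1+\alpha}$. If $s\le\delta$, then $s\le t$, and some $t'\in[s,t]$ satisfies $(t')^\alpha=s^{\alpha_0}\wedge t^\alpha$. The pair $(s,t')$ lies in $\mathcal F_1$, so Lemma 6.1 applies.

*The terms with $s>\delta_P$.* Since $s\lesssim\delta_Q$, we have $\delta_P\asymp\delta$. We may assume $\mathcal U_r\ne\emptyset$, so that
$$
s^D\le v_r\lesssim v(s)\le\delta_P^\alpha.\tag{8}
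$$
Lemma 6.3(c) gives $T_Q(3\mathcal U_r)\lesssim\delta_P^2r^dv_r$. Hence $e_r\lesssim v_r\delta_P^2/s^2+\sqrt{v_rw(s)}$, and the term is
$$
\lesssim\delta_P^{1+\alpha}+s\min\big\{v(s),\sqrt{v(s)w(s)}\big\}.
$$

Let $s'$ be the largest point of $[\delta_P,s]$ at which $v\le w$, or $s'=\delta_P$ if there is none. The function $y\mapsto y\sqrt{v(y)w(y)}$ decreases, so the second summand is at most $s'v(s')$. If $s'=\delta_P$, this equals $\delta_P^{1+\alpha}$.

Otherwise $(s',t_P(s'))$ satisfies the constraints of $\mathcal F_2$, except that the last holds only up to a constant, by (8). Since $\alpha<D$, multiplying both coordinates by a small constant puts the pair in $\mathcal F_2$. Thus $s'v(s')\lesssim\Phi$.

We conclude that $\mathbb E\hat U\lesssim L\Phi+n^{-3}$, and (5) gives the stated bound.

**Risk.** At a misclassified point $x$, (6) gives $|g_Q(x)|\lesssim\delta_Q$. Take the smallest dyadic $r\ge r_0\vee\delta_P^{1/\beta}$, so that $r^\beta\asymp\delta_P$. If the cube of side $r$ containing $x$ is resolved, Lemma 6.3(a) gives $|g_Q(x)|\lesssim\delta_P$ as above. If it is unresolved, Lemma 6.3(c) gives the same bound. The margin condition now yields $\mathbb E\,\mathcal E_Q(\hat f)\lesssim\delta^{1+\alpha}+n^{-3}$. ∎

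### 6.3. Proof of Theorem 3.2

We return to the sample sizes $n_P,n_Q$. Throughout, $P_X=Q_X$ is fixed. For a prior $\pi$, let $\mathbb P_\pi$ be the mixture law of the data. We first state three lemmas.

**Lemma 6.4 (Matching Moments).** *Let $k\ge1$ be an integer and $K=10^4k^2$. There are probability measures $\nu_0$ on $[1,K]$ and $\nu_1$ on $\{0\}\cup[1,K]$ with the same first $k$ moments and with $\nu_1(\{0\})\ge0.99$.*

*Proof.* By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree at most $k$ satisfies
$$
|p(0)|\le\cosh\Big(k\log\frac{\sqrt K+1}{\sqrt K-1}\Big)\sup_{[1,K]}|p|\le1.01\sup_{[1,K]}|p| .
$$
The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[1,K]$, of total variation at most $1.01$, with $\int p\,d\nu=p(0)$ for all such $p$. Its total mass is $1$. Normalize $\nu^+$ to obtain $\nu_0$. Add a unit atom at $0$ to $\nu^-$ and normalize to obtain $\nu_1$. ∎

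**Lemma 6.5 (Mixture Bound).** *Let $A_1,\dots,A_m$ be disjoint sets, outside which $(g_P,g_Q)$ is fixed. On $A_i$, let $(g_P,g_Q)$ be determined by $(u_i,\omega_i)$ and be affine in $u_i$, with all these variables independent. Put*
$$
W_i=\sup_{u_i,u_i'\in[0,K]}\Big(n_P\Big|\int_{A_i}g_Pg_P'\,dP_X\Big|+n_Q\Big|\int_{A_i}g_Qg_Q'\,dQ_X\Big|\Big),
$$
*where primes refer to $u_i'$ and an independent copy $\omega_i'$. If $\mathbb Ee^{2W_i}\le3$ for all $i$, then the data laws under $u_i\sim\nu_0$ and $u_i\sim\nu_1$ are within total variation distance $2m\,2^{-k/2}$. If $g_P$ is nonrandom, the source term of $W_i$ may be omitted.*

*Proof.* Given the covariates, the labels in different sets are independent. So the distance is at most $\sum_i\mathbb E\,d_i$, where $d_i$ is the conditional total variation distance for the labels in $A_i$.

For fixed parameters, these labels have likelihood $\prod(1+Zg(X))$ relative to fair signs, with $g=g_P$ or $g_Q$ according to the sample. Let $\bar\nu=\nu_1-\nu_0$, and let $x_P,x_Q$ be the two integrals in $W_i$. Bounding the $L^1$ norm by the $L^2$ norm and averaging over the covariates gives
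$$
4\,\mathbb E\,d_i^2\le\mathbb E_{\omega_i,\omega_i'}\iint(1+x_P)^{n_P}(1+x_Q)^{n_Q}\,\bar\nu(du_i)\,\bar\nu(du_i').
$$
Terms of total degree at most $k$ in $(x_P,x_Q)$ are polynomials of degree at most $k$ in $u_i$, so they integrate to zero. The remaining terms have total absolute value at most
$$
\sum_{j>k}W_i^j/j!\le2^{-k-1}e^{2W_i}.
$$
Since $\bar\nu$ has total variation at most $2$, we get $\mathbb E\,d_i\le2\cdot2^{-k/2}$. If $g_P$ is nonrandom, the source sample is independent of everything else and can be discarded. ∎

**Lemma 6.6 (Hidden Errors).** *Let $\pi_0$ and $\pi_1$ be priors on $\Pi(\alpha,\beta,\gamma)$ and $\mathcal H(\alpha_0,\beta)$ with $\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le0.1$. Let $S_1,\dots,S_m$ be disjoint sets, each of mass $q$, and let $s\le1/2$. Suppose that under $\pi_1$:*

- *there are fair signs $\zeta_i$, independent of each other and of the other parameters, and $\zeta_i$ affects only $g_Q$ on $S_i$;*
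- *for each $i$, on an event of probability at least $0.98$ determined by the other parameters, $g_Q=\zeta_is$ on $S_i$.*

*If $n_Qs^2q$ is below a small absolute constant, then $V\ge smq/60$.*

*Proof.* Call $S_i$ *silent* when its event occurs. Condition on all parameters except $\zeta_i$, with $S_i$ silent. The two possible data laws have Kullback–Leibler divergence $\lesssim n_Qs^2q$, so their total variation distance is at most $0.1$. Any classifier therefore errs on an expected fraction at least $0.45$ of $S_i$.

Let $F$ be the fraction of $\bigcup_iS_i$ that is silent and misclassified. Then $\mathbb EF\ge0.44$, so $\mathbb P(F\ge0.1)\ge1/3$. Since $\mathcal E_Q(\hat f)\ge smqF$, honesty gives
$$
\mathbb P_{\pi_1}(\hat U\ge smq/10)\ge1/3-0.05 .
$$
Under $\pi_0$ the same event has probability at least $1/3-0.15>1/6$. ∎

**The design.** Let $(s_0,t_0)$ be a maximizer from Lemma 6.1. Put
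$$
\varepsilon=K^{-p},\qquad s=\varepsilon s_0,\qquad t=\varepsilon t_0,\qquad k=\lceil c_3L\rceil .
$$
Call a quantity *negligible* if it is at most $CK^{C}\varepsilon^{c}$, with $C,c>0$ independent of $p$ and $c_3$. Since $K\ge10^4$, a large constant $p$ makes the finitely many negligible quantities below as small as required, whatever $k$ is. We fix $p$ first and $c_3$ afterwards.

Fix $a>0$ with $a\le\min(C_\beta/4,1/2)$ and $C_\gamma a^\gamma\le1$. Let $\rho$ and $R$ be the smallest powers of two with
$$
a\rho^\beta\ge5K(s\wedge t),\qquad a(R/4)^\beta\ge5K(s\vee t).
$$
Let $\ell$ be the largest power of two with $\ell^d\le t^\alpha$. Then $\rho\le R/4$. On both feasible sets $(s_0\vee t_0)^D\le t_0^\alpha$, so $(R/\ell)^d\lesssim K^D\varepsilon^{D-\alpha}$ is negligible. In particular $R\le\ell\le1$.

There are $\rho^{-d}\lesssim(n^2K^p)^D$ dyadic cells of side $\rho$. We choose $c_3$ so that $2\rho^{-d}2^{-k/2}\le0.05$.

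Let $\Omega$ be the set of points of $[0,1]^d$ that lie in $\frac12I\cap\frac12i$, where $I$ and $i$ are their dyadic cells of sides $R$ and $\rho$. Let $P_X=Q_X$ be uniform on $\Omega$, so the density is $4^d$. This support is regular with a constant depending only on $d$. Indeed, a fixed fraction of any ball centered in $\Omega$ is covered:

- by the cube $\frac12i$ containing its center, for radii $\lesssim\rho$;
- by whole $\rho$-cells of $\frac12I$, for larger radii $\lesssim R$;
- by whole $R$-cells, for the remaining radii up to $1$.

Let $G=[0,\ell]^d$. Outside $G$ set
$$
g_P=1,\qquad g_Q(x)=a\operatorname{dist}_\infty(x,G)^\beta .
$$
In both constructions below, $g_Q$ on $G\cap\Omega$ is constant on each $\rho$-cell. It is bounded by $aR^\beta$, and it varies by at most $a\rho^\beta$ within each $R$-cell. Points of $\Omega$ in different $\rho$-cells are at least $\rho/2$ apart, and those in different $R$-cells are at least $R/2$ apart. Smoothness therefore holds with constant $4a\le C_\beta$.

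On $\Omega\setminus G$ we have $g_Q\ge a(R/4)^\beta\ge t$. For $t\le y\le1$,
$$
Q_X\big(G\cup\{|g_Q|<y\}\big)\lesssim\ell^d+(y/a)^D\lesssim y^\alpha .
$$
So, for $C_\alpha$ large enough:

- the margin condition holds with exponent $\alpha$ if $|g_Q|\ge t$ on $G\cap\Omega$;
- it holds with exponent $\alpha_0$ if $|g_Q|\ge s$ on $G\cap\Omega$ and $t^\alpha\le s^{\alpha_0}$.

The second statement uses $Q_X(G)=\ell^d\le t^\alpha$.

**Case 1: $(s_0,t_0)\in\mathcal F_1$.** On a $\rho$-cell $i$ inside an $R$-cell $I\subset G$, set
$$
g_Q=2t\,b_I+s(\zeta_i+2u_i),\qquad g_P=C_\gamma(5Kt)^\gamma u_i .
$$
All parameters are independent, and the $\zeta_i$ are fair signs. Under $\pi_j$, the $b_I$ and $u_i$ have law $\nu_j$. Here $|g_Q|\le5Kt$, and $|g_P|$ is negligible, so both are valid regression functions.

Under $\pi_0$ we have $g_Q\ge t$ and $g_P\ge C_\gamma g_Q^\gamma$, so the pair lies in $\Pi(\alpha,\beta,\gamma)$. Under $\pi_1$, either $u_i=0$ and $g_P=0$, or $u_i\ge1$ and both functions are positive. Moreover $|g_Q|\ge s$ and $t^\alpha\le s^{\alpha_0}$. So the pair lies in $\mathcal H(\alpha_0,\beta)$.

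We pass from $\pi_0$ to $\pi_1$ in two steps. First change the law of the $u_i$, conditionally on $(b,\zeta)$. In Lemma 6.5,
$$
W_i\lesssim K^C\big(n_Pt^{2\gamma}s^D+n_Qt^{2+D}\big),
$$
which is negligible by the definition of $\mathcal F_1$. Then change the law of the $b_I$, conditionally on $(u,\zeta)$. Now $g_P$ is nonrandom, and $W_I\lesssim K^Cn_Qt^{2+D}$ is negligible. Thus $\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le0.1$.

Apply Lemma 6.6 to the $\rho$-cells of $G$ that meet $\Omega$. A cell is silent when $b_I=u_i=0$, which has probability at least $0.98$. We have $mq=\ell^d$, and $n_Qs^2q\lesssim K^Dn_Qs^{2+D}$ is negligible. Hence $V\gtrsim st^\alpha$.

**Case 2: $(s_0,t_0)\in\mathcal F_2$.** On a $\rho$-cell $i$ inside an $R$-cell $I\subset G$, set
$$
g_Q=t\,u_I\xi_i+s\,\zeta_I\,\mathbb I\{u_I=0\},\qquad g_P=C_\gamma(Kt)^\gamma u_I\xi_i .
$$
All parameters are independent, and the $\xi_i$ and $\zeta_I$ are fair signs. Under $\pi_j$, the $u_I$ have law $\nu_j$. Again $|g_P|$ is negligible on $G$. Under both priors, agreement holds and $|g_Q|\ge t$. Under $\pi_0$ the relative signal condition holds as well. So the priors have the required supports.

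Let $\pi'$ be $\pi_1$ with the term containing $\zeta_I$ deleted. We compare $\pi_0$ with $\pi'$ by Lemma 6.5, using the $R$-cells and $\omega_I=(\xi_i)_{i\subset I}$. We have $W_I\le x\,|\sum_i\xi_i\xi_i'|$, where the sum has $M\le(R/\rho)^d$ terms and
$$
x\lesssim K^C(n_Pt^{2\gamma}+n_Qt^2)\rho^d .
$$
Hence
$$
x^2M\lesssim K^C\big(n_P^2t^{4\gamma+D}s^D+n_Q^2t^{4+D}s^D\big).
$$
This is negligible by the definition of $\mathcal F_2$, since $t_0^{4+D}s_0^D\le s_0^{4+D}t_0^\alpha$. So $\mathbb Ee^{2W_I}\le2e^{2x^2M}\le3$, and $\mathrm{TV}(\mathbb P_{\pi_0},\mathbb P_{\pi'})\le0.05$.

Next compare $\pi'$ with $\pi_1$, conditionally on $(u,\xi)$. The source laws coincide. There are $m=(\ell/R)^d$ cells, each of mass $q=R^d$. For the target sample,
$$
1+\chi^2=\mathbb E_{\zeta,\zeta'}\Big(1+s^2q\sum_{I:\,u_I=0}\zeta_I\zeta_I'\Big)^{n_Q}\le\exp\big(\tfrac12m\,n_Q^2s^4q^2\big).
$$
The exponent is $\lesssim K^Dn_Q^2s^{4+D}t^\alpha$, which is negligible. So $\mathrm{TV}(\mathbb P_{\pi'},\mathbb P_{\pi_1})\le0.05$. Since $m\ge1$, the quantity $n_Qs^2q$ is negligible too. Lemma 6.6, applied to the $R$-cells of $G$ with silence meaning $u_I=0$, gives $V\gtrsim st^\alpha$.

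**Conclusion.** In both cases
$$
V\gtrsim st^\alpha=K^{-p(1+\alpha)}\Phi\gtrsim L^{-2p(1+\alpha)}\Phi .
$$

It remains to prove the last assertion of the theorem. Coverage was used only at pairs drawn from $\pi_1$, and these have $0<|g_Q|\le1/2$ on $\Omega$. In such a pair, replace $g_P$ by
$$
\operatorname{sign}(g_Q)\,\big(|g_P|\vee C_\gamma|g_Q|^{\gamma'}\big).
$$
For large $\gamma'$ this gives a member of $\Pi(\alpha_0,\beta,\gamma')$ with the same $Q$. As $\gamma'\to\infty$, its data law converges in total variation to the original one. Coverage therefore passes to the limit. ∎

**Remark 1.** If $\alpha>0$, Case 2 needs coverage for only one fixed finite $\gamma'$. Indeed $s\le\varepsilon s_a$, and $s_a$ is then a negative power of $n_P$. Set $g_P=C_\gamma\zeta_Is^{\gamma'}$ on the silent cells. This changes the law of the source sample by a Kullback–Leibler divergence $\lesssim n_Ps^{2\gamma'}$, which is negligible for a large fixed $\gamma'\ge\gamma$.
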